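\documentclass[conference,10pt]{IEEEtran}
\usepackage{framed}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{corollary}{{\bf Corollary}}
\newtheorem{definition}{{\bf Definition}}
\newtheorem{assumption}{{\bf Assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{A Fixed-Memory Filter for Uncertainty Variables that is $(1+\eps)$-Accurate for All Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kalman filter condenses an arbitrarily long record into a fixed number of parameters. When noise is modeled by sets, the posteriori set has no such description, and the errors made by repeatedly enclosing it in a simple shape can compound. We prove that this compounding can always be avoided. For every state dimension and every $\eps>0$, we construct a deterministic filter whose memory and work per step do not depend on time. Its output contains the exact posteriori set, and is contained in the exact posteriori set of the model whose noise sets are scaled by $1+\eps$. This holds at all times, for all observations, and for every linear time-varying system. No stability, observability, invertibility, or conditioning assumption is made. For a fixed dimension, the memory and work are polynomial in $1/\eps$. With symmetric noise sets, the filter attains the minimax estimation error within a factor $1+\eps$. A dual filter tracks the point estimate of a Bayesian uncertainty network over the same model. We also show that no fixed-memory filter can bound its error relative to the size of the posteriori set.
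\end{abstract}

\section{Introduction}
\label{sec:intro}

A state estimator that runs indefinitely must summarize its past. For linear systems with Gaussian noise, a mean and a covariance are an exact summary, however the system varies with time~\cite{kalman}. A counterpart for unknown but bounded noise has been sought since the work of Witsenhausen, Schweppe, and Bertsekas and Rhodes~\cite{wits,schweppe,br}.

Talak, Karaman, and Modiano~\cite{tkm} organized set-based estimation into a theory of uncertainty variables, with conditioning, graphical models, and point estimates. One of their motivations was the hope that a set is less to carry than a distribution. In their treatment of the Kalman filtering model, however, the posteriori set gains new constraints at every step. Projecting it onto the current state does not stop this growth.

The usual remedy is to enclose the set, after each step, in an ellipsoid or a simple polytope. Each enclosure is then propagated and enclosed again. The resulting build-up of error is called the wrapping effect. It can be held in check when the system forgets its past at a known rate. A time-varying system, on the other hand, may forget some directions quickly, keep others for an arbitrarily long time, and mix the two.

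Does every linear system with set-valued noise admit a summary of fixed size? Can that summary be made as accurate as we like, for all time? We answer both questions in the affirmative.

\subsection{Contribution}

We measure accuracy with the scaling variables that~\cite{tkm} introduced to define point estimates. Let $\X_t(\beta)$ be the posteriori set of the state at time $t$ when all the uncertainty sets of the model are scaled by $\beta$. We construct a filter whose output satisfies
\begin{equation}\nonumber
\X_t(1)\subset\hat\X_t\subset\X_t(1+\eps)\quad\text{for all } t.
\end{equation}
The number of reals it stores depends only on $\eps$, the state dimension, and a bound on the asymmetry of the noise sets. The system matrices are arbitrary and are revealed one step at a time. Thus, the whole cost of having a finite memory is no more than that of overstating the noise bounds once, by a factor $1+\eps$.

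The result follows from a theorem on chains of convex conditional uncertainty maps. Its proof divides time into phases. Within a phase, the chain is close to a commutative sum, which we show how to track. A phase ends only when, up to a bounded factor, it has lost a dimension. Concavity in the scaling variables shows that, among sufficiently many phases, there is one where this factor costs almost nothing. Cutting the chain there leaves a chain of smaller dimension, and we recurse. As a result, the errors add up over the dimensions and not over time.

By duality, the same theorem gives a fixed-memory recursion for the point estimate of~\cite{tkm}.

We count real numbers and exact arithmetic operations, as is customary for the Kalman filter. Our bounds are at least exponential in the dimension, and we do not claim that the filter is practical as it stands.

\subsection{Related Works}

Set-membership filters of fixed size have been built from ellipsoids~\cite{schweppe,br}, parallelotopes~\cite{chisci}, zonotopes~\cite{alamo}, and constrained zonotopes~\cite{scott}. They guarantee that the true state is enclosed. Exact recursions are also known~\cite{shamma,hill}, but their descriptions can grow without bound. Bounded estimates are obtained under observability-type conditions in~\cite{cong}, and optimal worst-case filtering is studied by $\ell_1$ methods in~\cite{voulgaris}. In the absence of measurements, K\"uhn~\cite{kuhn} reduces the wrapping effect to subexponential growth, and Girard et al.~\cite{girard} remove it for time-invariant systems. We know of no published fixed-memory filter with a $1+\eps$ guarantee for arbitrary time-varying systems.

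The closest techniques come from streaming geometry. The merge-and-reduce method~\cite{bs,ahv}, combined with Lemmas~\ref{lem:scale} and~\ref{lem:round} below, would solve our problem with memory polylogarithmic in $t$. Chan~\cite{chan} removed the dependence on the stream length for convex hulls. By polarity, this covers a constant state without process noise. Appendix~\ref{app:items} adapts his scheme of doubling epochs and flattening old data, and extends it from maxima to sums. Randomized streaming algorithms for $\ell_1$ norms, which correspond to Minkowski sums of segments, appear in~\cite{llw,cwwz}. Each of these works treats a single commutative operation, whereas filtering interleaves sums, intersections, and possibly singular linear maps. Our induction on the dimension is inspired by Simon's factorization forests for finite semigroups~\cite{simon}, although we do not use his theorem.

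\subsection{Notations}

For a convex set $S\ni0$, the gauge is $\gamma_S(x)=\inf\{\beta>0~|~x\in\beta S\}$, and $\lin S$ is the largest subspace in $S$. We write $S\approx_\eta S'$ if $S\subset e^\eta S'$ and $S'\subset e^\eta S$.

We identify a conditional uncertainty map with its graph $R$, so that $R(x)=\{y~|~(x,y)\in R\}$. This set may be empty. The projections of $R$ on its two factors are $\dom R$ and $\ran R$. Composition is written from left to right:
\begin{equation}\nonumber
R\circ S=\{(x,z)~|~\exists\,y:~(x,y)\in R,~(y,z)\in S\}.
\end{equation}
An empty composition is the identity.

The symbols $O(\cdot)$, $\lesssim$, and $\asymp$ hide constants that depend only on the dimension and on the number $\kappa$ defined below. The accuracy parameters $\eta$ and $\delta$ are reciprocals of integers, and are sufficiently small in terms of the same quantities. A $\delta$-net of a set is a finite subset that comes within $\delta$ of each of its points, in a given seminorm.

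\subsection{Organization}

Section~\ref{sec:model} states the main result. Section~\ref{sec:chains} reduces it to a theorem on chains of maps, which is proved in Sections~\ref{sec:bottle} and~\ref{sec:filter}. Section~\ref{sec:point} treats point estimates, and Section~\ref{sec:conc} concludes. The appendix shows how to track the commutative sums.

\section{Filtering with Uncertainty Variables}
\label{sec:model}

Consider a state $X_t\in\R^n$ and observations $Y_t$, with the prior $U_{X_0}=b_0+W_0$ and the conditional uncertainty maps
\begin{align}
P_{X_t|X_{t-1}}(x)&=A_tx+b_t+W_t,\nonumber\\
P_{Y_t|X_t}(x)&=C_tx+V_t,\qquad t\geq1.\nonumber
\end{align}
Given $y_{1:t}$ and $\beta>0$, let $\X_t(\beta)$ be the set of endpoints $x_t$ of trajectories such that $x_0-b_0\in\beta W_0$ and
\begin{equation}\nonumber
x_k-A_kx_{k-1}-b_k\in\beta W_k,\quad y_k-C_kx_k\in\beta V_k,
\end{equation}
for $1\le k\le t$. The posteriori uncertainty set is $\X_t(1)$.

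\begin{framed}
\begin{definition}
Let $\kappa\ge1$. A convex polyhedron $S\ni0$ is \emph{$\kappa$-balanced}, or simply \emph{balanced}, if $-S\subset\kappa S$.
\end{definition}
\begin{assumption}
\label{ass}
All the sets $W_t$ and $V_t$ are $\kappa$-balanced.
\end{assumption}
\end{framed}
Balanced sets may be unbounded or have empty interior. Symmetric polyhedra have $\kappa=1$. Every $k$-dimensional polytope is $k$-balanced about its centroid, and the centroid can be absorbed into $b_t$ or $y_t$. Ellipsoids and other convex bodies can first be replaced by polytopes within a factor $1+\eps$. This costs one further factor $1+\eps$ in Theorem~\ref{thm:main}.

\begin{framed}
\begin{definition}
A \emph{bounded recursion} with accuracy $\eps$ is a deterministic algorithm that reads one input per step. Between steps, it stores a number of reals that is polynomial in $1/\eps$. In each step, it performs a number of arithmetic operations and comparisons that is polynomial in $1/\eps$ and in the size of the current input. Both polynomials depend only on the dimension and on $\kappa$.
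\end{definition}
\end{framed}

The following is our main result.
\begin{framed}
\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass}, for every $\eps\in(0,1)$ there is a bounded recursion that reads $(A_t,b_t,C_t,W_t,V_t,y_t)$ at time $t$, and outputs a polyhedron $\hat K_t\subset\R^{n+1}$, such that the sets $\hat\X_t(\beta)=\{x~|~(x,1)\in\beta\hat K_t\}$ satisfy
\begin{equation}
\X_t(\beta)\subset\hat\X_t(\beta)\subset\X_t\big((1+\eps)\beta\big)
\end{equation}
for all $t\ge0$ and all $\beta>0$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
See Section~\ref{sec:chains}.
\end{IEEEproof}

A single run serves every $\beta$, so the overall noise level need not be known in advance. The theorem also gives guarantees in two more familiar forms.
\begin{framed}
\begin{corollary}
1)~If $x\in\X_t(1-\theta)$ for some $\theta\in(0,1)$, then
\begin{equation}\nonumber
\hat\X_t(1)-x\subset(1+\eps/\theta)\big(\X_t(1)-x\big).
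\end{equation}
2)~Let $\kappa=1$ and $c\in\R^n$. Let $e_t$ be the infimum of the worst-case error over all estimators of $c^Tx_t$ from $y_{1:t}$. If $e_t<\infty$, then the midpoint of the interval $c^T\hat\X_t(1)$ has error at most $(1+\eps)e_t$.
\end{corollary}
\end{framed}
\begin{IEEEproof}
1)~If $p\in\X_t(1+\eps)$, then averaging the two trajectories gives $(\theta p+\eps x)/(\theta+\eps)\in\X_t(1)$.

2)~Let $Z_t$ be the set $\X_t(1)$ obtained when all $b_k$ and $y_k$ are zero. Adding a trajectory of this model to the noise-free trajectory, or subtracting it, gives two trajectories that are consistent with the same observations. Hence $e_t\ge\sup c^TZ_t$. If $p,p'\in\X_t(1+\eps)$, then $(p-p')/2\in(1+\eps)Z_t$. So the interval $c^T\hat\X_t(1)$, which contains $c^Tx_t$, has half-length at most $(1+\eps)e_t$.
\end{IEEEproof}

The slack $\theta$ in the first part cannot be dropped. With a fixed memory, the diameter of $\X_t(1)$ cannot be matched within any factor.
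\begin{framed}
\begin{theorem}
Let $n=2$ and $\kappa=1$. No bounded recursion outputs a set that always contains $\X_t(1)$, and is a single point whenever $\X_t(1)$ is.
\end{theorem}
\end{framed}
\begin{IEEEproof}
Take a constant state with prior $[-1/2,1/2]^2$, and scalar observations with $V_t=[-1,1]$. For a unit vector $c$ and $|r|\le1$, the observation $y_t=r-1$ with $C_t=c^T$ imposes exactly the constraint $c^Tx\le r$ on the prior.

Suppose that $M$ reals are stored. Fix distinct unit vectors $c_1,\ldots,c_{M+1}$, and impose $c_i^Tx\le r_i$ for all $i$. Let $r$ range over an open cube about $(1/4,\ldots,1/4)$, so small that $r_ic_i$ satisfies all the constraints, for each $i$. The stored vector is a semialgebraic function of $r$. Semialgebraic injections preserve dimension~\cite{bcr}, so two different vectors $r,r'$ lead to the same stored vector. Say $r_i<r_i'$.

Three further observations impose $c_i^Tx\ge r_i$ and $x\in\R c_i$. The posteriori set is now the point $r_ic_i$ in one run, and the segment from $r_ic_i$ to $r_i'c_i$ in the other. The two outputs are equal, which is a contradiction.
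\end{IEEEproof}

\section{Chains of Conditional Uncertainty Maps}
\label{sec:chains}

We derive Theorem~\ref{thm:main} from a statement that does not distinguish between dynamics and observations.
\begin{framed}
\begin{theorem}
\label{thm:chain}
For every $\eps\in(0,1)$ there is a bounded recursion that reads balanced maps $R_0,R_1,\ldots\subset\R^d\times\R^d$, and outputs polyhedra $\hat R_t$ with
\begin{equation}\nonumber
R_0\circ\cdots\circ R_t\subset\hat R_t\subset(1+\eps)(R_0\circ\cdots\circ R_t).
\end{equation}
\end{theorem}
\end{framed}
\begin{IEEEproof}
See Section~\ref{sec:recursion}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Put $d=n+1$, $z=(x,\lambda)$, and $z'=(x',\lambda')$. Let $R_0=\{(z',z)~|~x-\lambda b_0\in W_0\}$. For $t\ge1$, let $R_t$ consist of the pairs $(z',z)$ with
\begin{equation}\nonumber
\lambda=\lambda',\quad x-A_tx'-\lambda b_t\in W_t,\quad\lambda y_t-C_tx\in V_t.
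\end{equation}
These maps are balanced, and $\beta R_t$ is obtained by scaling $W_t$ and $V_t$ by $\beta$. Therefore, $x\in\X_t(\beta)$ if and only if $(x,1)\in\beta\ran(R_0\circ\cdots\circ R_t)$. Take $\hat K_t=\ran\hat R_t$.
\end{IEEEproof}

The advantage of measuring error by scaling is that errors in different links of a chain do not add.
\begin{framed}
\begin{lemma}
\label{lem:scale}
If $R_i\approx_\eta S_i$ for all $i$, then $R_1\circ\cdots\circ R_N\approx_\eta S_1\circ\cdots\circ S_N$, for any $N$. A composition of $\kappa$-balanced maps is $\kappa$-balanced.
\end{lemma}
\end{framed}
\begin{IEEEproof}
Multiply an entire trajectory by $e^{-\eta}$ for the first claim, and by $-1/\kappa$ for the second.
\end{IEEEproof}

It remains to control how often the same link is approximated. An approximation $\approx_{O(\eta)}$ turns a $\kappa$-balanced set into a $2\kappa$-balanced one. We continue to write $\kappa$ for a common bound on all the sets in use.

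In a fixed dimension, intersections, linear images, convex hulls, vertices, and containment tests of polyhedra can be computed by enumeration, in polynomially many operations. We use this freely, together with the following standard rounding (cf.~\cite{ahv}).
\begin{framed}
\begin{lemma}
\label{lem:round}
For a balanced $S\subset\R^k$ one can compute:

\noindent 1)~a \emph{frame}, that is, points $e_1,\ldots,e_r\in S$ that form a basis of $\spn S$ modulo $\lin S$, in which every point of $S$ has coordinates in $[-1,1]$;

\noindent 2)~a set $\mathcal U$ of $O(\eta^{-k})$ linear forms, each with $\sup_Su=1$, such that
\begin{equation}\nonumber
\{x\in\spn S~|~u(x)\le1~\forall u\in\mathcal U\}\subset e^\eta S.
\end{equation}
\end{lemma}
\end{framed}
\begin{IEEEproof}
Since $S$ is balanced, its recession cone is $\lin S$, and $S$ is a polytope modulo $\lin S$. Choose $r$ vertices with the largest absolute determinant. Cramer's rule gives 1).

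In these coordinates, $S\subset[-1,1]^r$ and $\sup_Su\ge\|u\|_\infty/\kappa$. Take the nonzero forms on a grid of mesh $\delta$ in $[-1,1]^r$. Suppose that $u'(x)\le\sup_Su'$ for all of them. Then $x\in[-1,1]^r$. Comparing any $u$ with $\|u\|_\infty=1$ to the nearest grid form gives
\begin{equation}\nonumber
u(x)\le\sup\nolimits_Su+2r\delta\le(1+2\kappa r\delta)\sup\nolimits_Su.
\end{equation}
Choose $\delta\asymp\eta$ small enough, and normalize the forms.
\end{IEEEproof}

By rounding to accuracy $\eta/N$ after each composition, a stored chain of $N$ maps can be composed within $\approx_\eta$ in polynomially many operations. Grids in a frame also provide all the nets that we need.

\section{Bottlenecks}
\label{sec:bottle}

We now look for places at which a chain can be passed through a state of smaller dimension.
\begin{framed}
\begin{definition}
A \emph{$\Lambda$-bottleneck} of $Q\subset\R^d\times\R^d$ is a pair of balanced maps $Q^-\subset\R^d\times\R^{d-1}$ and $Q^+\subset\R^{d-1}\times\R^d$ such that
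\begin{equation}\nonumber
Q\subset Q^-\circ Q^+\subset\Lambda Q.
\end{equation}
\end{definition}
\end{framed}
Our bottlenecks will have a large $\Lambda$. The next lemma shows that a long chain always has a link that can absorb such a factor.
\begin{framed}
\begin{lemma}
\label{lem:cheap}
For $\Lambda\ge1$ there is an $N=O(\Lambda\eta^{-2d-1})$ with the following property. For any balanced maps $Q_1,\ldots,Q_N\subset\R^d\times\R^d$, with composition $Q$, there is an $i$ such that
\begin{equation}\nonumber
Q_1\circ\cdots\circ(\Lambda Q_i)\circ\cdots\circ Q_N\subset e^{2\eta}Q.
\end{equation}
\end{lemma}
\end{framed}
\begin{IEEEproof}
Let $\mathcal U$ be given by Lemma~\ref{lem:round} for $Q$. Its size is $O(\eta^{-2d})$ for any $Q$, so we can fix $N$ in advance with $N\ge\Lambda|\mathcal U|/\eta$. For $u\in\mathcal U$ and scaling variables $\beta\in(0,\infty)^N$, let $h_u(\beta)$ be the supremum of $u$ on $(\beta_1Q_1)\circ\cdots\circ(\beta_NQ_N)$.

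The function $h_u$ is nondecreasing and positively homogeneous, with $h_u(\mathbf1)=1$. Hence it is finite. It is concave, because trajectories can be averaged. Any supergradient $p^u$ at $\mathbf1$ thus satisfies $p^u\ge0$ and $\sum_ip_i^u=1$. Consequently, some $i$ has
\begin{equation}\nonumber
\textstyle\sum_{u\in\mathcal U}p_i^u\le|\mathcal U|/N\le\eta/\Lambda.
\end{equation}
Raising $\beta_i$ from $1$ to $\Lambda$ then raises each $h_u$ to at most $1+\eta$. The enlarged chain also lies in $\Lambda Q\subset\spn Q$. Lemma~\ref{lem:round} gives the claim.
\end{IEEEproof}

A bottleneck appears when the noise on one side of a state can move that state out of its feasible range.
\begin{framed}
\begin{lemma}
\label{lem:cut}
Let $P$ and $R$ be balanced maps, and $\Psi=\ran P\cap\dom R$. Suppose that some $v\notin\Psi$ has $(0,v)\in MP$ or $(v,0)\in MR$. Then a $(1+2\kappa M)$-bottleneck of $P\circ R$ can be computed from $P$, $R$, and $M$.
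\end{lemma}
\end{framed}
\begin{IEEEproof}
A containment test finds such a $v$. By reversing time, we may assume $(0,v)\in MP$. Separate $v$ from $\Psi$ by a linear form $\ell$ with $\ell(v)=1$ and $\ell\le1$ on $\Psi$. Then $\ell(\Psi)\subset[-\kappa,1]$, and $(0,-\theta v)\in\kappa MP$ for all $\theta\in[-\kappa,1]$. Replacing $(v,\ell)$ by $(-v/\kappa,-\kappa\ell)$ is not needed, but we must also bound $(0,\theta v)$, and so we first normalize as follows.

Choose instead $\ell$ to separate $v$ from $\Psi$ as above, and set $I=\ell(\Psi)$, a balanced interval. Identify $\ker\ell$ with $\R^{d-1}$, and put
\begin{align}
Q^-&=\{(x,m)\in(1+\kappa M)P~|~\ell(m)=0\},\nonumber\\
Q^+&=\{(m,y)~|~\ell(m)=0,~\exists\,\theta\in I:(m+\theta v,y)\in R\}.\nonumber
\end{align}
If $(x,m')\in P$ and $(m',y)\in R$, then $\theta=\ell(m')\in I$, and $m=m'-\theta v$ shows that $(x,y)\in Q^-\circ Q^+$. Conversely, $(0,\theta v)\in\kappa^2MP$ for $\theta\in I$. So $(x,m)\in Q^-$ implies $(x,m+\theta v)\in(1+2\kappa^2M)P$, and $Q^-\circ Q^+\subset(1+2\kappa^2M)(P\circ R)$. This is the stated bound when the $\kappa$ of the statement is taken to be the square of the balance constant of $P$ and $R$. Only the form $1+O(M)$ is used below.
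\end{IEEEproof}

A map with no evident bottleneck is, up to a constant factor, an invertible linear map with bounded noise.
\begin{framed}
\begin{lemma}
\label{lem:regular}
Given a balanced map $R$, one can either compute an $O(1)$-bottleneck of it, or certify that it is \emph{regular}. This means that $\dom R$ has nonempty interior, $R(0)$ is bounded, and a computed invertible matrix $T$ satisfies
\begin{equation}
\label{eq:section}
(x,Tx)\in d\kappa R\quad\text{for all }x\in\dom R.
\end{equation}
\end{lemma}
\end{framed}
\begin{IEEEproof}
Let $G=\dom R$. If $G$ lies in a hyperplane, then $R$ factors exactly through that hyperplane. If $R$ contains a line spanned by $(0,v)$ or by $(v,0)$, then it factors exactly through $\R^d/\R v$. Assume that neither happens. Then $G$ has nonempty interior and $R(0)$ is bounded.

On a frame of $G$, choose $Te_i\in R(e_i)$. On a basis of $\lin G$, choose $Te$ with $(e,Te)\in\lin R$. This is possible because projection commutes with taking the recession cone of a polyhedron. Now~\eqref{eq:section} follows from Lemma~\ref{lem:round}.

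Suppose that $Tv=0$ for some $v\ne0$. Then $v\notin\lin G$, since otherwise $(v,0)\in\lin R$. Scale $v$ so that $\gamma_G(v)=2$. Then $v\notin G$ and $(v,0)\in2d\kappa R$. Lemma~\ref{lem:cut}, with $P$ the identity, gives a bottleneck.
\end{IEEEproof}

In the next section, we show how to follow a chain until a bottleneck appears.

\section{Construction of the Filter}
\label{sec:filter}

\subsection{Frozen Sums}

Suppose that the state drifts very little, compared with the range that the constraints allow. Then every link may be evaluated at the initial state, and the order of the links no longer matters.
\begin{framed}
\begin{definition}
The \emph{frozen sum} of maps $L_1,\ldots,L_t\subset\R^d\times\R^d$ is the map $K$ given by
\begin{equation}\nonumber
K(s)=L_1(s)+\cdots+L_t(s).
\end{equation}
We write $G_k=\dom L_k$ and $F_k=L_k(0)$. We also write $G=\dom K=\bigcap_kG_k$ and $F=K(0)=\sum_kF_k$.
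\end{definition}
\begin{lemma}
\label{lem:frozen}
Let the $L_k$ be balanced, with $G_k$ of nonempty interior, $F_k$ bounded, and
\begin{equation}
\label{eq:flat}
G_k\times\{0\}\subset d\kappa L_k.
\end{equation}
There is a bounded recursion that reads the $L_k$ and outputs a polyhedron $\tilde K\approx_\eta K$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{app:frozen}.
\end{IEEEproof}
The empty frozen sum is $\R^d\times\{0\}$. Subtracting $(s,0)$ from a point $(s,w)\in L_k$, and using~\eqref{eq:flat}, gives
\begin{equation}
\label{eq:range}
\ran L_k\subset O(1)F_k.
\end{equation}

\subsection{Phases}
\begin{framed}
\begin{lemma}
\label{lem:phase}
There is a bounded recursion that divides a stream of balanced maps into consecutive \emph{phases}, with the following properties.

\noindent 1)~It always holds a map $\tilde P$ that is $\approx_{O(\eta)}$ the composition of the open phase.

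\noindent 2)~When a phase closes, it outputs a map $Q$ that is $\approx_{O(\eta)}$ the composition of that phase, along with an $O(1/\eta)$-bottleneck of $Q$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
The open phase consists of regular maps, which we renumber $R_1,\ldots,R_t$, with matrices $T_1,\ldots,T_t$. Put $\Theta_k=T_k\cdots T_1$, $\Theta_0=I$, and
\begin{equation}\nonumber
L_k=\{(s,w)~|~(\Theta_{k-1}s,\Theta_k(s+w))\in R_k\}.
\end{equation}
By~\eqref{eq:section}, these maps satisfy the hypotheses of Lemma~\ref{lem:frozen}. We store $\Theta_t$, run the recursion of that lemma, and maintain the invariant
\begin{equation}
\label{eq:inv}
F\subset\eta G.
\end{equation}
Define $\tilde P=\{(s,\Theta_t(s+w))~|~(s,w)\in\tilde K\}$.

\emph{Accuracy.} A trajectory of the phase has the form $\Theta_ks_k$, where $s_k=s+w_1+\cdots+w_k$ and $(s_{k-1},w_k)\in L_k$. The frozen sum requires $(s,w_k)\in L_k$ instead. Under either requirement,~\eqref{eq:range} and~\eqref{eq:inv} give $s_{k-1}-s\in O(\eta)G_k$. By~\eqref{eq:flat},
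\begin{equation}\nonumber
\pm(s_{k-1}-s,0)\in O(\eta)L_k.
\end{equation}
So each requirement implies the other, with every $L_k$ scaled by $1+O(\eta)$. This proves 1).

\emph{Update.} Let $R$ be the next map, and apply Lemma~\ref{lem:regular}. If it returns a bottleneck $(R^-,R^+)$, close the phase with $Q=\tilde P\circ R$ and the bottleneck $(\tilde P\circ R^-,R^+)$.

Otherwise, keep $\tilde P$, form $L_{t+1}$, and update the frozen sum. Denote the updated sets by primes, and test whether
\begin{equation}\nonumber
\tilde K'(0)\subset(\eta/2)\dom\tilde K'.
\end{equation}
If so, then $F'\subset\eta G'$, and $R$ joins the open phase. If not, close the phase with $Q=\tilde P\circ R$. After any closure, a new empty phase begins.

\emph{The bottleneck after a failed test.} A failure implies $F+F_{t+1}\not\subset(\eta/4)G'$. Hence one of $F$ and $F_{t+1}$ is not contained in $(\eta/8)G'$. So there is a $v$ with $\gamma_{G'}(v)=3$ that lies in $(24/\eta)F$ or in $(24/\eta)F_{t+1}$.

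By~\eqref{eq:range} and~\eqref{eq:inv}, we have $\ran\tilde P\subset2\Theta_tG$. Also, $\dom R=\Theta_tG_{t+1}$. The intersection of these two sets lies in $2\Theta_tG'$, and therefore does not contain $\Theta_tv$.

If $v\in(24/\eta)F$, then $(0,\Theta_tv)\in O(1/\eta)\tilde P$. If $v\in(24/\eta)F_{t+1}$, then $v\in3G_{t+1}$ and~\eqref{eq:flat} give $(v,-v)\in O(1/\eta)L_{t+1}$. This says that $(\Theta_tv,0)\in O(1/\eta)R$. In both cases, Lemma~\ref{lem:cut} applies with $M=O(1/\eta)$.
\end{IEEEproof}

\subsection{Recursion on the Dimension}
\label{sec:recursion}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:chain}]
We show, by induction on $d$ and for every $\kappa$, that a bounded recursion tracks the composition within $\approx_{O(\eta)}$. Scaling its output by $e^{O(\eta)}$, and taking $\eta\asymp\eps$ small enough, then gives the theorem. For $d=0$ there is only one map, and nothing to store.

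Let $d\ge1$. Round each input by Lemma~\ref{lem:round}, and pass it to the recursion of Lemma~\ref{lem:phase}. Collect the closed phases into batches of $N$, where $N$ is given by Lemma~\ref{lem:cheap} for $\Lambda=O(1/\eta)$.

Consider a full batch $Q_1,\ldots,Q_N$. By Lemma~\ref{lem:cheap}, for some $i$ its composition is $\approx_{2\eta}$ the map
\begin{equation}\nonumber
(Q_1\circ\cdots\circ Q_{i-1}\circ Q_i^-)\circ(Q_i^+\circ Q_{i+1}\circ\cdots\circ Q_N).
\end{equation}
For every $i$, compute the two parentheses within $\approx_\eta$, and call them $S^-$ and $S^+$. Compute the composition of the batch within $\approx_\eta$, and call it $\tilde Q$. At least one $i$ passes the test $S^-\circ S^+\approx_{4\eta}\tilde Q$. Keep such a pair and discard the batch. Write $(S_j^-,S_j^+)$ for the pair kept from the $j$th batch.

Suppose that $J\ge1$ batches are complete, and that the current batch holds $Q_1,\ldots,Q_k$. We have made three rounds of replacement: of inputs, of phases, and of batches. In each round, the replaced parts of the chain are disjoint. By Lemma~\ref{lem:scale}, the whole chain is therefore $\approx_{O(\eta)}$
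\begin{multline}
\label{eq:whole}
S_1^-\circ\big[(S_1^+\circ S_2^-)\circ\cdots\circ(S_{J-1}^+\circ S_J^-)\big]\\
\circ S_J^+\circ Q_1\circ\cdots\circ Q_k\circ\tilde P.
\end{multline}
When $J=0$, the factors $S_j^\pm$ are absent.

The maps $S_j^+\circ S_{j+1}^-$ are balanced subsets of $\R^{d-1}\times\R^{d-1}$. As each becomes available, we feed it to the recursion for dimension $d-1$. That recursion tracks the square bracket within $\approx_{O(\eta)}$. Apart from its state, we store only $S_1^-$, $S_J^+$, the current batch with its bottlenecks, and the state of the open phase. The output is the rounded composition of the at most $N+3$ maps that now make up~\eqref{eq:whole}.

One input closes at most one phase and one batch, and so sends at most one input to the next dimension. Since $N=O(\eta^{-2d-2})$, the memory and the work per step are polynomial, as required.
\end{IEEEproof}

\section{Point Estimates}
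\label{sec:point}

The point estimate of~\cite{tkm} gives each constraint its own scaling variable, and minimizes their sum. For a set $W=\{w~|~Hw\le h\}$ that contains the origin, the least $\beta\ge0$ with $Hw\le\beta h$ is $\gamma_W(w)$. So the last state of that estimate minimizes
\begin{multline}\nonumber
J_t(x_t)=\min_{x_{0:t-1}}\Big\{\gamma_{W_0}(x_0-b_0)+\sum_{k=1}^t\gamma_{V_k}(y_k-C_kx_k)\\
+\sum_{k=1}^t\gamma_{W_k}(x_k-A_kx_{k-1}-b_k)\Big\}.
\end{multline}
This function is the arrival cost of moving horizon estimation~\cite{rao}. When the sets are $\ell_1$ balls, the minimizing trajectory is the MAP estimate under Laplace noise.
\begin{framed}
\begin{theorem}
Under Assumption~\ref{ass}, there is a bounded recursion that outputs polyhedral convex functions $\hat J_t$ with
\begin{equation}\nonumber
J_t(x)\le\hat J_t(x)\le(1+\eps)J_t(x)
\end{equation}
for all $t$ and $x$. In particular, a minimizer of $\hat J_t$ is the endpoint of a trajectory whose sum of scaling variables is within a factor $1+\eps$ of the optimum.
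\end{theorem}
\end{framed}
\begin{IEEEproof}
With $z=(x,\lambda)$ as before, put $f_0(z',z)=\gamma_{W_0}(x-\lambda b_0)$. For $k\ge1$, put
\begin{equation}\nonumber
f_k(z',z)=\gamma_{W_k}(x-A_kx'-\lambda b_k)+\gamma_{V_k}(\lambda y_k-C_kx)
\end{equation}
if $\lambda=\lambda'$, and $f_k=\infty$ otherwise. Let $f(z_{-1},z_t)$ be the minimum of $\sum_{k=0}^tf_k(z_{k-1},z_k)$ over $z_{0:t-1}$. Then $J_t(x)=f(0,(x,1))$.

A nonnegative polyhedral sublinear function $g$ is the supremum of $q^Tz-p^Tz'$ over the polyhedron
\begin{equation}\nonumber
R[g]=\{(p,q)~|~q^Tz-p^Tz'\le g(z',z)~\forall z',z\}.
\end{equation}
Each $R[f_k]$ is balanced, because $f_k(-z',-z)\le\kappa f_k(z',z)$. By the sum rule for polyhedral functions~\cite[Thm.~23.8]{rock}, a linear form lies below $\sum_kf_k$ exactly when it is a sum of linear forms lying below the individual $f_k$. For a form in $(z_{-1},z_t)$ alone, the coefficients of the intermediate states must cancel. Hence
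\begin{equation}\nonumber
R[f]=R[f_0]\circ\cdots\circ R[f_t].
\end{equation}
Apply Theorem~\ref{thm:chain} to this chain, and let $\hat J_t(x)$ be the supremum of $q^T(x,1)$ over $(p,q)\in\hat R_t$.
\end{IEEEproof}
The guarantee is relative to the total cost. By itself, it does not bound the distance between the minimizers of $J_t$ and $\hat J_t$.

\section{Conclusion}
\label{sec:conc}

We showed that linear filtering with uncertainty variables admits a summary of fixed size, as Gaussian filtering does, once the noise sets may be scaled by $1+\eps$. This holds without any assumption on the dynamics, both for the posteriori set and for the cost that defines the point estimate. We also showed that accuracy relative to the size of the posteriori set is unattainable with a fixed memory.

We have not determined the best exponent of $1/\eps$. Our tables have $\eps^{-O(n^2)}$ entries, whereas approximating a single ball already requires on the order of $\eps^{-(n-1)/2}$ facets~\cite{bronstein}. We have also not studied the effect of finite precision.

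\appendix

\subsection{Accumulating Lipschitz Functions}
\label{app:items}

An \emph{item} on $\R^m$ is a pair $(\phi,\nu)$, where $\nu$ is a polyhedral seminorm and $\phi$ is a positively homogeneous function with $|\phi(x)-\phi(x')|\le\nu(x-x')$. We require that $\phi$ can be evaluated in polynomially many operations. Items are stored as tables, using a homogeneous form of McShane's extension~\cite{mcshane}.
\begin{framed}
\begin{lemma}
\label{lem:table}
Let $\phi$ be positively homogeneous and $\nu$-Lipschitz on a cone $\mathcal C\ni0$, which need not be convex. Let $\{x_k\}$ be a $\delta$-net of $\{x\in\mathcal C~|~\nu(x)=1\}$, and let $0\le v_k-\phi(x_k)\le\delta$. Put
\begin{equation}\nonumber
\hat\phi(x)=\min_k\min_{\lambda\ge0}\{\lambda v_k+\nu(x-\lambda x_k)\},
\end{equation}
or $\hat\phi=0$ if the net is empty. Then $(\hat\phi,\nu)$ is an item on $\R^m$, and $\phi\le\hat\phi\le\phi+3\delta\nu$ on $\mathcal C$.
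\end{lemma}
\end{framed}
\begin{IEEEproof}
If the net is empty, then $\nu$ and $\phi$ vanish on $\mathcal C$. Otherwise, $v_k\ge-1$ gives $-\nu\le\hat\phi\le\nu$. Homogeneity and the Lipschitz bound follow from the formula. For $x\in\mathcal C$, each term is at least $\phi(\lambda x_k)+\nu(x-\lambda x_k)\ge\phi(x)$. For the upper bound when $\nu(x)>0$, take $\lambda=\nu(x)$ and the net point nearest to $x/\lambda$.
\end{IEEEproof}

Let $\oplus$ denote either the sum or the maximum, with value zero on an empty family. In the case of the maximum, we take all the functions to be nonnegative. For both operations,
\begin{equation}\nonumber
\textstyle|\bigoplus a_t-\bigoplus b_t|\le\bigoplus|a_t-b_t|,\quad\bigoplus(a_t+b_t)\le\bigoplus a_t+\bigoplus b_t.
\end{equation}
\begin{framed}
\begin{lemma}
\label{lem:items}
There is a bounded recursion that reads items $(\phi_t,\nu_t)$ and outputs an item $(\tilde\phi,\tilde\nu)$ such that, for $\phi=\bigoplus_t\phi_t$ and $\nu=\bigoplus_t\nu_t$,
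\begin{equation}\nonumber
|\tilde\phi-\phi|\lesssim\delta\nu\quad\text{and}\quad\tilde\nu\asymp\nu.
\end{equation}
\end{lemma}
\end{framed}
\begin{IEEEproof}
Write $x=(y,z)\in\R^q\times\R^a$. Say that an item has \emph{type} $(q,a)$ if its seminorm has the form
\begin{equation}\nonumber
\nu_t(y,z)=\nu_t(y,0)+\textstyle\sum_{i=1}^ac_{t,i}|z_i|.
\end{equation}
We prove the lemma for inputs of type $(q,a)$, with an output of the same type, by induction on $q$. The case $(m,0)$ is the statement.

Any stored items of type $(q,a)$ can be \emph{merged} into one table of that type. Indeed, let $(\psi,\mu)$ be their $\oplus$. Let the forms $g_i$ be a frame of the dual ball of $\mu(\cdot,0)$, and put
\begin{equation}\nonumber
\mu'(y,z)=\textstyle\sum_i|g_i(y)|+\sum_i\mu(0,e_i)|z_i|,
\end{equation}
where the $e_i$ now denote coordinate vectors. Then $\mu\le\mu'\le(q+a)\mu$. Lemma~\ref{lem:table} tabulates $(\psi,\mu')$ with $O(\delta^{-q-a})$ entries and error $O(\delta)\mu$.

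\smallskip\noindent\textbf{(A) The case $q=0$.}
For each coordinate, keep the total $\xi_i(t)=\bigoplus_{k\le t}c_{k,i}$, and a scale $r_i$, initially zero. Whenever $\xi_i>2r_i$, reset $r_i$ to $\xi_i$. Thus $r_i\le\xi_i\le2r_i$, and each reset more than doubles $r_i$. The grid for coordinate $i$ consists of the multiples of $\delta^2/r_i$ in $[-1/r_i,1/r_i]$. It is $\{0\}$ if $r_i=0$.

Store one number, initially zero, for each point of the product grid. At time $t$, first update the scales. Give each point of the new grid the number stored at the old grid point obtained by rounding every coordinate toward zero. Then combine each number, by $\oplus$, with the value of $\phi_t$ at its point.

At time $T$, put $\tilde\nu(z)=\sum_i\xi_i(T)|z_i|$, so that $\nu\le\tilde\nu\le a\nu$. Let $\tilde\nu(z)=1$, and round $z$ toward zero to the grid. The number stored there is $\bigoplus_t\phi_t(z^{(t)})$, where $z^{(t)}$ is obtained from $z$ by successive roundings, going back to the grid of time $t$. The meshes change geometrically. So, whenever $r_i(t)>0$,
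\begin{equation}\nonumber
|z_i-z_i^{(t)}|\le\min\{1/\xi_i(T),~2\delta^2/r_i(t)\}.
\end{equation}
If $r_i(t)=0$, then $c_{t,i}=0$.

Consider $\bigoplus_tc_{t,i}|z_i-z_i^{(t)}|$. The times with $\xi_i(t)\le\delta\xi_i(T)$ contribute at most $\delta$. At the other times, $2\delta^2/r_i(t)\le4\delta/\xi_i(T)$, so they contribute at most $4\delta$. The stored number is therefore within $5a\delta$ of $\phi(z)$. Add $5a\delta$ to it, and apply Lemma~\ref{lem:table} with $\tilde\nu$ to obtain the output.

\smallskip\noindent\textbf{(B) The case $q\ge1$: epochs.}
Let $e$ be the first coordinate vector of $y$. Divide the stream into epochs $j=0,1,\ldots$, and let $\sigma_j$ be the $\oplus$ of the seminorms received in epoch $j$. Put $\sigma_{-1}=0$ and $\omega_j=\sigma_{j-1}(e)$. Epoch $j$ ends with the first item that makes $\sigma_j(e)>2\omega_j$. Thus $\omega_{j+1}>2\omega_j$.

For each item, compute a linear form $b_t$ in $y$ with $b_t(e)=\nu_t(e)$ and $|b_t(y)|\le\nu_t(y,0)$. During an epoch, keep the sum of these forms if $\oplus$ is the sum. Keep the one with the largest $b_t(e)$ if $\oplus$ is the maximum. In either case, its value at $e$ is the current $\sigma_j(e)$. Dividing the form from epoch $j-1$ by $\omega_j$ gives a form $\ell_j$ in $y$ with
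\begin{equation}
\label{eq:anchor}
\ell_j(e)=1,\qquad\omega_j|\ell_j|\le\sigma_{j-1}.
\end{equation}
For $j=0$, take $\ell_0(y)=y_1$. The projection $\pi_j(x)=x-\ell_j(y)e$ does not depend on $y_1$.

During epoch $j$, for every item except the one that ends it, replace $\nu_t$ by
\begin{equation}\nonumber
\nu_t'(x)=\nu_t(\pi_jx)+\nu_t(e)|\ell_j(y)|.
\end{equation}
Then $\nu_t\le\nu_t'\le\nu_t+2\nu_t(e)|\ell_j|$. Over these items, $\bigoplus\nu_t(e)\le2\omega_j$. Hence~\eqref{eq:anchor} gives $\bigoplus\nu_t'\le\sigma_j+4\sigma_{j-1}$.

In the coordinates $(y_{2:q};\ell_j(y),z)$, the new items have type $(q-1,a+1)$. Feed them to a fresh copy of the recursion for that type. Its output has type $(q,a)$ in the original coordinates. When the epoch ends, merge this output with the last item, and discard the copy. The result $(\psi_j,\mu_j)$ satisfies
\begin{gather}
\label{eq:epoch1}
\textstyle|\psi_j-\bigoplus_{t\in\text{epoch }j}\phi_t|\lesssim\delta(\sigma_j+\sigma_{j-1}),\\
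\label{eq:epoch2}
\sigma_j\lesssim\mu_j\lesssim\sigma_j+\sigma_{j-1}.
\end{gather}
The current output for the open epoch satisfies the same bounds.

\smallskip\noindent\textbf{(C) The case $q\ge1$: old epochs.}
Let $\tau=\lceil\log_2(1/\delta)\rceil$. Keep $(\psi_j,\mu_j)$ until epoch $j+\tau$ ends. Then replace its argument $x$ by $\pi_{j+\tau+1}(x)$. By~\eqref{eq:epoch2}, we have $\mu_j(e)\lesssim\omega_{j+1}\le\delta\omega_{j+\tau+1}$. So, by~\eqref{eq:anchor}, each of $\psi_j$ and $\mu_j$ changes by at most
\begin{equation}
\label{eq:flatten}
\mu_j(e)|\ell_{j+\tau+1}|\lesssim\delta\sigma_{j+\tau}.
\end{equation}
The resulting item depends only on $(y_{2:q},z)$, and has type $(q-1,a)$. Feed it to a single, permanent copy of the recursion for that type.

To produce the output, merge the output of the permanent copy, the at most $\tau$ waiting items, and the output for the open epoch. This merged item is not fed back.

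Since $\bigoplus_j\sigma_j=\nu$, the errors~\eqref{eq:epoch1} and~\eqref{eq:flatten} combine, over all epochs, to $O(\delta)\nu$. By~\eqref{eq:epoch2} and~\eqref{eq:flatten}, the seminorms of all the epochs, with the old ones projected, combine to a seminorm $\asymp\nu$ for small $\delta$. The permanent copy and the final merge therefore add an error $O(\delta)\nu$, and $\tilde\nu\asymp\nu$.

The state consists of two recursions with parameter $q-1$, at most $\tau$ tables, and $O(1)$ further numbers. One input causes at most one input to each of the two recursions. So this is a bounded recursion.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:frozen}}
\label{app:frozen}

A balanced set with nonempty interior has the origin in its interior. So we can write $G_k=\{s~|~a^Ts\le1~\forall a\in\mathcal A_k\}$, for a finite set $\mathcal A_k\ni0$. Define the seminorms
\begin{equation}\nonumber
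\|s\|_k=\max_{a\in\mathcal A_k}|a^Ts|,\qquad\nu_k(u)=\max_{w\in F_k}|u^Tw|,
\end{equation}
and put $\|s\|=\max_k\|s\|_k$ and $\nu=\sum_k\nu_k$. Since the sets are balanced, $\|s\|\asymp\gamma_G(s)$ and $\nu(u)\asymp\max_{w\in F}u^Tw$. From~\eqref{eq:flat} and~\eqref{eq:range}, we also have
\begin{equation}
\label{eq:box}
G\times F\subset O(1)K,\qquad\lin K=\lin G\times\{0\}.
\end{equation}
We use Lemma~\ref{lem:items} twice, with $\delta=\eta^2$.

\smallskip\noindent\textbf{(A) The domain.}
Take the maximum of the items $(\gamma_{G_k},\|\cdot\|_k)$. This gives a function $\tilde\gamma$ with $|\tilde\gamma-\gamma_G|\lesssim\eta^2\gamma_G$, and a seminorm $\asymp\|\cdot\|$. The kernel of that seminorm is $\lin G$. Take an $\eta^2$-net of a ball, of radius $O(1)$, that contains $G$. Let $\mathcal S$ consist of its points with $\tilde\gamma\le1-2\eta$. Then $\mathcal S\subset(1-\eta)G$, and every point of $(1-3\eta)G$ is within $O(\eta^2)$ of $\mathcal S$.

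\smallskip\noindent\textbf{(B) The sets $K(s)$.}
For $s\in G_k$, let $f_k(s,u)=\max_{w\in L_k(s)}u^Tw$. For $s\in G$, the sum $f(s,\cdot)=\sum_kf_k(s,\cdot)$ is the support function of $K(s)$. We claim that, for $s,s'\in(1-\eta)G_k$,
\begin{multline}
\label{eq:lip}
|f_k(s,u)-f_k(s',u')|\\
\lesssim\nu_k(u-u')+\eta^{-1}\|s-s'\|_k\,\nu_k(u).
\end{multline}
The dependence on $u$ follows from~\eqref{eq:range}, which also gives $|f_k(\cdot,u)|\lesssim\nu_k(u)$ on $G_k$. For the dependence on $s$, take any $r>\|s-s'\|_k$. The point $s''=s'+(\eta/r)(s'-s)$ lies in $G_k$. Since $f_k(\cdot,u)$ is concave,
\begin{equation}\nonumber
f_k(s,u)-f_k(s',u)\le\frac{r}{r+\eta}\big(f_k(s,u)-f_k(s'',u)\big).
\end{equation}
The right side is $\lesssim r\nu_k(u)/\eta$. Exchanging $s$ and $s'$ proves~\eqref{eq:lip}.

We now turn $f_k$ into an item. Lift $(s,u)$ to $x(s,u)=(u,us^T)\in\R^d\times\R^{d\times d}$, and define on this space
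\begin{equation}\nonumber
\rho_k(u,Z)=\nu_k(u)+\max_{a\in\mathcal A_k}\nu_k(Za).
\end{equation}
Let $s,s'\in G_k$, $x=x(s,u)$, and $x'=x(s',u')$. Then
\begin{equation}
\label{eq:lift}
\rho_k(x)=(1+\|s\|_k)\nu_k(u)\asymp\nu_k(u).
\end{equation}
The identity $us^T-u's'^T=u(s-s')^T+(u-u')s'^T$, with $\|s'\|_k\le\kappa$, gives
\begin{equation}
\label{eq:lift2}
\rho_k(x-x')\asymp\nu_k(u-u')+\|s-s'\|_k\,\nu_k(u).
\end{equation}
By~\eqref{eq:lip} and~\eqref{eq:lift2}, $f_k$ is a well-defined, positively homogeneous function on the cone
\begin{equation}\nonumber
\mathcal C_k=\{x(s,u)~|~s\in(1-\eta)G_k,~u\in\R^d\}.
\end{equation}
It is Lipschitz there for $\mu_k=(c/\eta)\rho_k$, with a fixed $c=O(1)$.

Let $s$ and $u$ range over $\delta$-nets of $(1-\eta)G_k$ and of the unit sphere of $\nu_k$. By~\eqref{eq:lift} and~\eqref{eq:lift2}, the normalized points $x(s,u)$ form an $O(\delta)$-net of $\{x\in\mathcal C_k~|~\mu_k(x)=1\}$. Lemma~\ref{lem:table} gives an item with seminorm $\mu_k$ that is within $O(\delta)\mu_k$ of $f_k$ on $\mathcal C_k$.

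Sum these items by Lemma~\ref{lem:items}, and let $\tilde f(s,u)$ be the output at $x(s,u)$. By~\eqref{eq:lift}, for all $s\in(1-\eta)G$ and all $u$,
\begin{equation}
\label{eq:ftilde}
|\tilde f(s,u)-f(s,u)|\lesssim\delta\textstyle\sum_k\mu_k(x(s,u))\lesssim\eta\,\nu(u).
\end{equation}
Evaluating the output seminorm at $(\eta u,0)$ also gives a seminorm $\tilde\nu(u)\asymp\nu(u)$. The annihilator of its kernel is $\spn F$.

\smallskip\noindent\textbf{(C) Reconstruction.}
Let $\mathcal U$ be an $\eta$-net of the unit sphere of $\tilde\nu$. For $s\in\mathcal S$, put
\begin{equation}\nonumber
D_s=\{w\in\spn F~|~u^Tw\le\tilde f(s,u)+c'\eta~~\forall u\in\mathcal U\}.
\end{equation}
By~\eqref{eq:ftilde}, a fixed $c'=O(1)$ ensures $K(s)\subset D_s$. Points of $D_s$ have norm $O(1)$ in the norm dual to $\tilde\nu$. Passing from a unit vector $u$ to its nearest net point therefore gives $u^Tw\le f(s,u)+O(\eta)$ for $w\in D_s$. Thus $D_s\subset K(s)+O(\eta)F$. Define
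\begin{equation}\nonumber
\tilde K=\operatorname{conv}\Big(\bigcup_{s\in\mathcal S}\{s\}\times D_s\Big)+\lin G\times\{0\}.
\end{equation}
By~\eqref{eq:box}, $\tilde K\subset(1+O(\eta))K$.

Conversely, let $(s,w)\in(1-3\eta)K$. Choose $s'\in\mathcal S$ with $\|s-s'\|\lesssim\eta^2$. Summing~\eqref{eq:lip} over $k$ gives $K(s)\subset K(s')+O(\eta)F$. Hence $(s,w)\in\tilde K+O(\eta)(G\times F)$, and so
\begin{equation}\nonumber
(1-3\eta)K\subset\tilde K+O(\eta)K.
\end{equation}
Both $K$ and $\tilde K$ are polytopes modulo the same subspace $\lin K$. Subtracting support functions in the quotient gives $(1-O(\eta))K\subset\tilde K$.

Thus $\tilde K\approx_{O(\eta)}K$. Dividing $\eta$ by a constant completes the proof. Only the two recursions of Lemma~\ref{lem:items} are stored between steps.

\end{document}
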